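# The Price of a Lost Write: Tight Rates for Hogwild!-Style Algorithms without Atomic Instructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lock-free stochastic gradient descent (SGD) reaches squared error $\epsilon$ on strongly convex problems in about $1/\epsilon$ steps, provided that its writes are atomic. We determine what remains of this rate when writes can erase one another and delays may depend on the past. We prove a lower bound for every algorithm whose threads keep no state between updates, and we match it in two settings. Up to logarithmic factors: (1) with $r$ shared words of unlimited precision and delay bound $\tau\ge 2r$, the optimal number of steps in any fixed dimension is $\tau\epsilon^{-1-1/(2r)}$; (2) for rules that treat each entry of the model separately, it is $\tau\epsilon^{-3/2}$; and (3) the low-precision algorithm Buckwild! attains the latter rate, but only if its rounding is coarse enough.

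## 1 Introduction

Consider the problem
$$\text{minimize } f(x)=\mathbf E[\tilde f(x)]\quad\text{over } x\in\mathbb R^n ,$$
where $f$ is strongly convex and we can sample the gradients $\nabla\tilde f$. Hogwild! [12] solves it by letting many threads apply SGD updates to one shared vector without locks. De Sa, Zhang, Olukotun and Ré [5] gave a common analysis of algorithms of this kind. It allows any i.i.d. update function, delays that depend on earlier events, and the unbiased rounding used by their algorithm Buckwild!. In the convex case it gives $O(\epsilon^{-1}\log\epsilon^{-1})$ steps, with the delay entering only a lower-order term.

That analysis requires every write to be an atomic read-add-write. Its authors remark that write-after-write races can also be handled, but give no rate. Later analyses keep the atomicity assumption [1, 8, 9], as does recent work on optimal asynchronous methods [10].

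The closest earlier results are the following. Zhao, Zhang and Li [16] prove convergence with overwriting, assuming that the loss of an update is independent of its sample. Hsieh, Yu and Dhillon [7] show that dual coordinate descent without atomic writes solves a perturbed problem. Alistarh, De Sa and Konstantinov [1] prove a delay lower bound for atomic SGD with a fixed step size, and observe that atomicity seems necessary in general. We know of no earlier result giving the best possible rate when the lost updates can depend on the samples.

To find this rate, it is not enough to show that SGD fails. A different update function might detect races or correct for them. We therefore prove a lower bound for all update functions, and obtain three results. Write $c$ for the strong convexity parameter, $M^2$ for the second moment bound, $\tau$ for the delay bound, and
$$\Gamma=\frac{M}{c\sqrt{n\epsilon}} .$$
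In this notation the leading term of the atomic rate is $n\Gamma^2\log\Gamma$.

1. An algorithm with $r\le\tau/2$ shared words needs $\Omega_r(\tau\Gamma^{2+1/r})$ steps. We construct one that matches this up to a logarithm, for every fixed $n$ and $r$. Each additional word improves the exponent, but it never reaches the atomic value.
2. An algorithm that treats each entry separately needs $\Omega(n\Gamma^2+\tau\Gamma^3)$ steps, whatever its number format.
3. Buckwild! matches this second bound up to a logarithm, in all parameters. With atomic writes, rounding only weakens the guarantee in [5]. Without them, coarse rounding is what allows SGD to reach high accuracy.

## 2 Main Result

A delayed update is eventually applied, so its noise averages out. An erased update is never applied, and the choice of which updates to erase can bias the rest. The simplest case resembles a Santha–Vazirani source [14].

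**Statement 1.** *Suppose that threads store independent signs of mean $\theta\in(0,1/3]$ into one word. By sometimes letting the second store erase the first, a scheduler can make the surviving sign exactly fair.*

*Proof.* If the first sign is $+1$, allow the second store with probability $2\theta/(1-\theta^2)$. The survivor is $+1$ with probability $\frac{1+\theta}2-\frac{1+\theta}2\cdot\frac{2\theta}{1-\theta^2}\cdot\frac{1-\theta}2=\frac12$. ∎

An algorithm can respond by storing rarely, so that races are scarce, or by spreading its stores over several words, so that races leave evidence. Our main result limits what any such response can achieve.

### 2.1 Modeling Races

We use the hardware model of [5], with plain stores in place of atomic additions.

- The shared *state* $x_t\in\mathbb R^r$ consists of $r$ *words*, and $x_0$ is fixed.
- At step $t$, a thread obtains a *view* $v_t$ with entries $v_{t,i}=x_{t-\tau_{i,t},\,i}$. We put $x_t=x_0$ for $t<0$.
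- A *scheduler* chooses the delays $\tau_{i,t}\in\{0,\dots,\tau\}$, where $\tau\ge1$. It may use the problem, the past and its own coins. It does not see the sample or the thread's coins for step $t$.
- The thread draws one gradient sample at a point of its choice. It then takes an *action*: it either passes or stores a value into one word. These choices depend only on the view, the sample and fresh coins.
- A fixed *decoder* turns the state into an estimate $\hat x(x_t)\in\mathbb R^n$.

As in [5], threads have no clock and no private memory between updates. Anything else, such as a step counter or a momentum term, can be encoded in the words. All maps are assumed measurable.

The algorithms of [5] have $r=n$ and the identity decoder. That paper bounds only the worst-case expected delay, so it admits all of our schedulers, and our lower bounds hold under its delay assumption as well.

### 2.2 A Lower Bound for Asynchronous Algorithms

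Fix an algorithm and two problems, labelled $+$ and $-$. Let $\Lambda^\pm_v$ be the law of the action at view $v$, and let $\Lambda_v^0=(\Lambda^+_v+\Lambda^-_v)/2$.

**Definition 1.** The problems are *$\theta$-close* if $(1-\theta)\Lambda_v^0\le\Lambda_v^\pm\le(1+\theta)\Lambda^0_v$ for all $v$. Given a threshold $\beta$, a word is *quiet* at $v$ if $\Lambda_v^0$ stores into it with probability less than $\beta$, and *busy* otherwise. The *leak rate* is
$$\nu(\beta)=\sup_v\Lambda_v^0(\text{store into a word that is quiet at }v).$$

**Theorem 1.** *For each $r$ there is a constant $K=K_r$ with the following property. Suppose that two problems are $\theta$-close, that $K\theta^{1/r}\le1$, and that $\tau\ge2r$. Let $\nu=\nu(K\theta^{1/r}/\tau)$. Then each problem has a scheduler such that, for every integer $N\ge K\tau$ and an independent uniform time $U\in\{0,\dots,N-1\}$, the two laws of $x_U$ are within total variation distance*
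$$\frac1{10}+3\theta\sqrt{\nu N}.$$

In other words, an algorithm learns only from its stores into quiet words, and it needs about $\theta^{-2}$ of them.

We sketch the argument here and give it in full in Appendix A. Imagine a *censored* algorithm, whose stores into busy words follow $\Lambda^0$ and so carry no information. The scheduler makes the real algorithm imitate it. It freezes the view for a random number of steps, inspects the result, and tosses one coin to decide whether to prolong the freeze. We choose the bias of this coin so that the final state has *exactly* the censored law.

The bias is the solution of a linear equation, and the task is to show that it lies in $[0,1]$. The discrepancy to be removed has size $\theta$. If a busy word is hit with probability $p$ during a freeze, solving the equation magnifies this by at most $O(1/p)$ for each of the $r$ words. So $p^r\gg\theta$ suffices.

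Prescribing the law of a stopped Markov chain goes back to Rost [13]. Erasing evidence by overwriting every word is the covering idea of Burns and Lynch [3].

## 3 Applications

We apply Theorem 1 to the convex setting of [5]. Strong convexity and a second moment bound cannot both hold on all of $\mathbb R^n$ [11], so we work on the box $\mathcal X=[-D,D]^n$ with $D=M/(4nc)$.

A *problem* has a minimizer $x^*\in\mathcal X$. Its gradient samples $g(x)$, for $x\in\mathcal X$, are supported on one uniformly random entry $I$ and satisfy
$$\mathbf E[g(x)]=\nabla f(x),\qquad (x-x^*)^T\nabla f(x)\ge c\|x-x^*\|^2,\qquad \mathbf E\big[\|g(x)\|^2\mid I\big]\le M^2 .\tag{1}$$
These conditions give $\|\nabla f\|\le M/\sqrt n$, and hence $\|x-x^*\|^2\le\Gamma^2\epsilon$ on $\mathcal X$. Algorithms may depend on $n,c,M,\tau$ and $\epsilon$.

**Definition 2.** An algorithm *settles by time $T$* if $\mathbf P(\|\hat x(x_t)-x^*\|^2>\epsilon)\le1/10$ for every problem, every scheduler and every $t\ge T$.

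The main results of [5] ask only that some iterate land near $x^*$. That is too little to ask of arbitrary update rules, which could ignore the samples and walk along a grid. The atomic rate does not depend on this distinction: the recursion in [5, Appendix D] keeps the mean squared error small once it has become small.

Our lower bounds use a family of quadratics. For $\sigma\in\{\pm1\}^n$ and $\theta=4/\Gamma$, let
$$g(x)=\Big(nc\,x_I-\frac M2z\Big)e_I,\qquad z\in\{\pm1\},\quad\mathbf E[z\mid I]=\sigma_I\theta .\tag{2}$$
Then $f(x)=\frac c2\|x-x^*\|^2$ with $x^*=2\sqrt{\epsilon/n}\,\sigma$, and $M/4\le\|g(x)\|\le M$ on $\mathcal X$. So (2) is a problem whenever $\Gamma\ge8$. It also meets the Lipschitz assumption of [5], with $L=c$.

### 3.1 Convex Case, Arbitrary Update Rules

The leak rate is always at most $r\beta$, which gives the following bound. Here and below, $C_r$ denotes a constant that depends only on $r$.

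**Corollary 1.** *Let $\tau\ge2r$ and $\Gamma\ge C_r$. If an algorithm with $r$ words settles by time $T$, then $T\ge\tau\Gamma^{2+1/r}/C_r$.*

This exponent is attained.

**Theorem 2.** *For all $r,n,\tau\ge1$ and $\Gamma\ge1$, there is an algorithm with $r$ words that settles by time*
$$C_r\,\tau\,(\sqrt n\,\Gamma)^{2+1/r}\log(40\Gamma).$$

The algorithm stores with a small probability $q$, into a random word, and each store records everything the thread saw. Concurrent stores into different words reveal a race. The decoder then gives them extra weight, to compensate for the races that erased a store. Similar reweighting is used in distinct counting [15].

The difficulty is that the evidence of a race can itself be erased or read inconsistently. We construct weights that remove the bias exactly, under every scheduler, from any burst of at most $r$ stores. Longer bursts have probability at most $(q\tau)^r$, which explains the exponent. The algorithm packs unbounded information into a word and is meant only to show that Corollary 1 is sharp.

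### 3.2 Convex Case, Entrywise Update Rules

Call an algorithm *entrywise* if $r=n$ and the following hold.

- The estimate $\hat x_i$ depends only on word $i$, and the sample is taken at $\hat x(v)$.
- A thread can store only into word $I$, and its action depends only on $I$, $v_I$, $g_I$ and fresh coins.

This class includes SGD with biased or unbiased rounding, clipping, sign updates, and per-entry adaptive step sizes.

**Corollary 2.** *There is an absolute constant $C$ such that, for $\tau\ge2$ and $\Gamma\ge C$, an entrywise algorithm that settles by time $T$ has $T\ge(n\Gamma^2+\tau\Gamma^3)/C$.*

### 3.3 Convex Case, Low Precision Arithmetic

Buckwild! with step size $\alpha>0$ and precision factor $\kappa$ rounds $\alpha g_I(v)$, without bias, to an adjacent multiple $u$ of $\alpha\kappa M$. In our version, the thread passes if $u=0$. Otherwise it stores $v_I-u$, clipped to $[-D,D]$, into word $I$. We start at $x_0=0$. The case $\kappa=0$ means no rounding, and is Hogwild!.

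**Theorem 3.** *Suppose that $\Gamma\ge1$ and $n(1+\kappa)\ge120\,\tau\Gamma$, and let $\alpha=c\epsilon/(20M^2(1+\kappa))$. Then Buckwild! settles by time*
$$20(1+\kappa)\,n\Gamma^2\log(10\Gamma^2).$$
*For $\kappa=120\,\tau\Gamma/n$, this is $(20n\Gamma^2+2400\,\tau\Gamma^3)\log(10\Gamma^2)$.*

So Buckwild! is optimal among entrywise algorithms, up to a logarithm. The condition on $\kappa$ is also sharp up to a constant.

**Corollary 3.** *There is an absolute constant $C$ such that, if $\tau\ge2$, $\Gamma\ge C$ and $n(1+\kappa)\le\tau\Gamma/C$, then Buckwild! never settles, for any step size.*

The regime emphasized in [5] is $\kappa\ll1$. With plain stores, $\kappa$ must instead grow like $\epsilon^{-1/2}$, so that most updates round to zero and cannot race. Storing with small probability is a familiar way to avoid conflicts in consensus protocols [4] and shared counters [6]. Stochastic rounding does it automatically.

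## 4 Conclusion

For $\tau\ge2n$, no choice of update function extends the $1/\epsilon$ rate of [5] to write-after-write races. With $r\le\tau/2$ words, the optimal exponent of $1/\epsilon$ is $1+1/(2r)$. For entrywise rules it is $3/2$ as soon as $\tau\ge2$, and coarse rounding attains it.

The lower bounds rely on stateless threads and on delays that react to past updates. Three questions remain open: the logarithmic gaps, the dependence on $n$ for arbitrary rules, and the optimal rate when $r>\tau/2$.

## A Proof of Theorem 1

Let $\eta=10^{-3}$ and $\ell=\lfloor\tau/2\rfloor+1$, so that $\ell>r$ and $2\ell-2\le\tau\le2\ell$. We take $K\ge3$, so $\theta\le1/3$. Note that $\nu\le r/\tau\le1/2$.

**The censored algorithm.** Let $\bar\Lambda_v^\pm$ agree with $\Lambda_v^\pm$ on stores into quiet words. On all other actions, let it be the constant multiple of $\Lambda^0_v$ that makes the total mass one. This multiple is within $\theta\nu/(1-\nu)\le\min(\theta,2\theta\nu)$ of $1$. Bounding relative entropy by $\chi^2$ divergence gives
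$$\mathrm{KL}(\bar\Lambda_v^+\,\|\,\bar\Lambda_v^-)\le\frac{4\theta^2\nu+8\theta^2\nu}{1-\theta}\le18\,\theta^2\nu .\tag{3}$$

**Patches.** Fix a view $v$ and a sign, and drop both from the notation. The density $d\Lambda/d\bar\Lambda$ lies in $[1/2,2]$ and is within $3\theta$ of $1$.

While the view is frozen at $v$, the actions are i.i.d. Their combined effect is a *patch* in $(\mathbb R\cup\{\bot\})^r$, which lists the last value stored in each word, or $\bot$ if there is none. Its *support* is the set of words written. Let $\delta$ be the point mass on the empty patch.

Kernels act on measures from the right. Let $q_i$ be the probability under $\Lambda$ of a store into word $i$, and put $q_A=\sum_{i\in A}q_i$. Let $S_i$ be the kernel, of mass $q_i$, that performs such a store. One step has kernel
$$P=\mathrm{Id}+\sum_iL_i,\qquad L_i=S_i-q_i\,\mathrm{Id}.$$
Bars denote the same objects for $\bar\Lambda$. For quiet $i$ we have $L_i=\bar L_i$. Write $m_k=\sum_{t<k}\delta P^t$ and $\bar m_k=\sum_{t<k}\delta\bar P^t$, and let $|\cdot|$ denote the variation measure.

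**Lemma 1.** *If $K$ is large enough in terms of $r$, then, as measures,*
$$Y:=\sum_{j<2\ell}\sum_{k\ge0}\big|\delta\bar P^j(P-\bar P)P^k\big|\;\le\;\eta\,\bar m_\ell .$$

*Proof.* We ignore supports containing a word that is never written. Let $f_t(A)$ and $m(A)$ be the masses that $\delta\bar P^t$ and $\bar m_{2\ell}$ give to support $A$, and let $a=|A|$. Given the support $A$, the patch under $\delta\bar P^t$ has a product law $\omega_A$ that does not depend on $t$.

We first derive two facts about $m$. Delete a random one of $t$ i.i.d. actions. If their support was $A$, at most $a$ of the deletions change it. So $f_{t-1}(A)\ge(1-a/t)f_t(A)$, which says that $f_t(A)/\binom ta$ is non-increasing for $t\ge a$. Since $\sum_{t<k}\binom ta=\binom k{a+1}$ and $\binom{2\ell}{a+1}/\binom{\ell}{a+1}\le4^{r+1}$, we obtain
$$\bar m_{2\ell}\le4^{r+1}\bar m_\ell\tag{4}$$
and $f_{2\ell}(A)\le\frac{a+1}{2\ell-a}m(A)\le\frac{r+1}\ell m(A)$. For $A\neq\emptyset$, sum the identity
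$$f_{t+1}(A)-f_t(A)=\sum_{j\in A}\bar q_jf_t(A\setminus j)-\bar q_{A^c}f_t(A)$$
over $t<2\ell$. This gives
$$\sum_{j\in A}\bar q_j\,m(A\setminus j)\le\Big(\bar q_{A^c}+\frac{r+1}\ell\Big)m(A).\tag{5}$$

Now fix a busy word $i$. Call a signed measure *balanced* if its marginal on the coordinates other than $i$ is zero. Every measure of the form $\gamma(L_i-\bar L_i)$ is balanced. If $\gamma$ is balanced, then $\gamma S_i=0$ and $\gamma P$ is balanced. So on balanced measures $P^k$ agrees with $R^k$, where $R=P-S_i$ is a non-negative kernel of mass $1-q_i<1$.

For $\gamma\ge0$ we have $|\gamma(L_i-\bar L_i)|\le3\theta\,\gamma(\bar S_i+\bar q_i\mathrm{Id})$. Hence word $i$ contributes at most $3\theta y$ to $Y$, where
$$y=\bar m_{2\ell}\,(\bar S_i+\bar q_i\mathrm{Id})\sum_{k\ge0}R^k .$$

The measure $y$ is a mixture of product laws. Each written word carries the normalized law of a store under $\Lambda$ or under $\bar\Lambda$, and the first is at most $4$ times the second. Therefore $y\le4^r\sum_Ay(A)\,\omega_A$, where $y(A)$ is the mass on support $A$.

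To bound these masses, use $y=\bar m_{2\ell}(\bar S_i+\bar q_i\mathrm{Id})+yR$, which gives
$$(q_i+q_{A^c\setminus i})\,y(A)\le2\bar q_i\,m(A)+\mathbf 1_{i\in A}\,\bar q_i\,m(A\setminus i)+\sum_{j\in A\setminus i}q_j\,y(A\setminus j).$$
The coefficient on the left is at least $\frac12\max(\bar q_i,\bar q_{A^c})$. Let $z_a$ be the larger of $1$ and $\max_{|A|=a}y(A)/m(A)$. Then $z_0\le4$, and by (5),
$$z_a\le4+4\Big(1+\frac{r+1}{\ell\bar q_i}\Big)z_{a-1}\le8(r+1)\Big(1+\frac1{\ell\bar q_i}\Big)z_{a-1}.$$

Since $i$ is busy, $\ell\bar q_i\ge K\theta^{1/r}/4$, and so $1+1/(\ell\bar q_i)\le5/(K\theta^{1/r})$. Thus $\theta z_a\le4(40(r+1)/K)^r$ for all $a\le r$. Summing over busy words and using (4) gives $Y\le C_rK^{-r}\bar m_\ell$. ∎

*Proof of Theorem 1.* By telescoping, $\delta P^t-\delta\bar P^t=\sum_{j+k=t-1}\delta\bar P^j(P-\bar P)P^k$. Hence
$$\sum_{t<2\ell}|\delta P^t-\delta\bar P^t|\le Y,\tag{6}$$
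and in particular $m_\ell\ge(1-\eta)\bar m_\ell$. Define
$$h=\sum_{k\ge0}(m_{2\ell}-\bar m_{2\ell})P^{k\ell}.$$
When we expand this by the same telescoping, each term of $Y$ occurs at most twice. So the series converges, and
$$|h|\le2Y\le3\eta\,m_\ell,\qquad h-hP^\ell=m_{2\ell}-\bar m_{2\ell}.$$

The scheduler works in *blocks*. Throughout a block, every thread sees the state $v$ at which the block began. The scheduler first runs a uniformly random number of steps in $\{0,\dots,\ell-1\}$ and observes the patch $u$. With probability $\frac12\big(1+\frac{dh}{dm_\ell}(u)\big)$ it runs $\ell$ more steps. The block then ends.

No delay exceeds $2\ell-2\le\tau$. The final patch has law
$$\frac1\ell\Big(m_\ell+\frac{m_\ell+h}2(P^\ell-\mathrm{Id})\Big)=\frac{m_{2\ell}-(h-hP^\ell)}{2\ell}=\frac{\bar m_{2\ell}}{2\ell}.$$
Let $\bar x_t$ be the execution of the censored algorithm in blocks whose lengths are i.i.d. uniform on $\{0,\dots,2\ell-1\}$. We have shown that the sequences of states at the starts of blocks have the same law in the two executions.

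It remains to pass from blocks to times. Fix a set $E$ of states, and consider the expected number of times in one block at which the state lies in $E$. Replacing the scheduler's coin by a fair one changes this by at most $\frac32\eta\ell$. The block length is then independent of the actions, so by (6) replacing $P$ by $\bar P$ changes it by at most $\eta\ell$ more. The two executions therefore differ by at most $3\eta\ell$ per block.

Let $B=\lfloor N/(\ell-\frac12)\rfloor$, so that $\ell B\le4N/3$. In either execution, each block length has conditional mean within $3\eta\ell$ of $\ell-\frac12$ and conditional variance at most $\ell^2$. So the expected distance between $N$ and the total length of $B$ blocks is at most $3\eta\ell B+\ell\sqrt B+\ell$. It follows that
$$|\mathbf P(x_U\in E)-\mathbf P(\bar x_U\in E)|\le\frac{\ell B}N\Big(9\eta+\frac4{\sqrt B}\Big)\le\frac1{20}$$
for $N\ge K\tau$ and $K$ large.

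Finally, by (3), the chain rule and Pinsker's inequality, the first $N$ steps of the two censored executions are within total variation distance $3\theta\sqrt{\nu N}$. The triangle inequality completes the proof. ∎

## B Proofs for the Lower Bounds and for Buckwild!

*Proof of Corollary 1.* Take the problems (2) with $\sigma=\pm(1,\dots,1)$. The pair $(I,z)$ has density $1\pm\theta z$ with respect to the uniform law, so the problems are $\theta$-close for every algorithm. Also $\nu\le rK\theta^{1/r}/\tau$.

Let $N=\lfloor\tau\theta^{-2-1/r}/(900rK)\rfloor$, which is at least $K\tau$ for large $\Gamma$. Theorem 1 bounds the distance between the two laws of $x_U$ by $1/5$. The minimizers are $4\sqrt\epsilon$ apart, so on one of the problems the squared error at time $U$ exceeds $\epsilon$ with probability at least $2/5$. Settling by time $T$ bounds this probability by $\lceil T\rceil/N+1/10$. Hence $\lceil T\rceil\ge3N/10$. ∎

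*Proof of Corollary 2.* On the problems (2), word $i$ runs an algorithm with one word, in which every step with $I\ne i$ is a pass. Its action law depends only on $v_i$ and $\sigma_i$. The two values of $\sigma_i$ are $\theta$-close, and the leak rate is at most $\nu_0=\min(1/n,K_1\theta/\tau)$.

Choose the delays of each word by its own scheduler from Theorem 1, and take $N=\lfloor1/(900\theta^2\nu_0)\rfloor$. This is at least $K_1\tau$ for large $\Gamma$, and is $\Omega(n\Gamma^2+\tau\Gamma^3)$. The law of word $i$ depends on $\sigma$ only through $\sigma_i$. We can therefore choose $\sigma$ so that $\mathbf P(\sigma_i\hat x_i(x_U)\le0)\ge2/5$ for every $i$.

More than $n/4$ entries then satisfy $\sigma_i\hat x_i\le0$ with probability at least $(\frac25-\frac14)/\frac34=\frac15$. Each such entry contributes at least $4\epsilon/n$ to the squared error. Hence $\lceil T\rceil/N+1/10\ge1/5$. ∎

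*Proof of Corollary 3.* Since $\|g\|\ge M/4$ in (2), each word is written with probability at least $1/(4n(1+\kappa))$ at every view. If $n(1+\kappa)\le\tau\Gamma/(16K_1)$, this is at least $K_1\theta/\tau$, so the leak rate is zero. The previous proof then gives $\lceil T\rceil\ge N/10$ for every large $N$, which is impossible. ∎

*Proof of Theorem 3.* Unbiased rounding $Q$ to a grid of spacing $s$ satisfies
$$\mathbf E|Q(y)|=|y|,\qquad\mathbf E[Q(y)^2]\le y^2+s|y|,\qquad\mathbf P(Q(y)\ne0)\le|y|/s$$
(compare [2]). Condition on the past, the view and $I$. Then $\mathbf E|u|\le\alpha M$ and $\mathbf E[u^2]\le V:=\alpha^2M^2(1+\kappa)$, and a store occurs with probability at most $2/(1+\kappa)$. So any given word is written with probability at most $q=2/(n(1+\kappa))$.

Write $y=x_t-x^*$, $w=v_t-x^*$ and $X_t=\|x_t-x^*\|^2$. Then
$$X_{t+1}-X_t=\mathbf 1_{u\ne0}\,(w_I^2-y_I^2)+\big[(\mathrm{clip}(v_{t,I}-u)-x^*_I)^2-w_I^2\big].$$
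The first term is the effect of the race. The bracket is at most $-2w_Iu+u^2$, and its absolute value is at most $2|w_Iu|+u^2$. Because each step changes at most one entry,
$$\sum_i|w_i^2-y_i^2|\le\sum_{k=1}^\tau|X_{t-k+1}-X_{t-k}| .$$

Put $a=\alpha c$, $J_t=\mathbf E[X_t]$, $A_t=\mathbf E|X_{t+1}-X_t|$ and $B_t=\sum_{k=1}^\tau A_{t-k}$. Then $|\mathbf E\|w\|^2-J_t|\le B_t$. Using (1) and $\mathbf E|w_Iu|\le\alpha M\,\mathbf E\|w\|/\sqrt n$, we obtain
$$J_{t+1}\le(1-2a)J_t+V+(q+2a)B_t,\qquad A_t\le qB_t+V+2\alpha M\sqrt{(J_t+B_t)/n}.\tag{7}$$

Let $\epsilon'=\epsilon/10$ and $G=\sqrt{10}\,\Gamma$. The assumptions give
$$\frac{\alpha M}{\sqrt n}=aG\sqrt{\epsilon'},\qquad V=\frac{a\epsilon'}2,\qquad a\le\frac1{72\tau G},\qquad q+2a\le\frac1{12\tau G}.$$
Define $Z_t=\max(\epsilon',(1-a)^t\Gamma^2\epsilon)$, so that $Z_{t-k}\le2Z_t$ for $k\le\tau$. We prove by induction that $J_t\le Z_t$ and $A_t\le4aG\sqrt{\epsilon'Z_t}$.

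We have $J_0\le Z_0$, and $A_t=0$ for $t<0$. Assume the first bound at time $t$ and the second before time $t$. Then
$$B_t\le6\tau aG\sqrt{\epsilon'Z_t}\le Z_t,\qquad(q+2a)B_t\le\tfrac a2\sqrt{\epsilon'Z_t}.$$
Substituting in (7) gives $A_t\le(1+2\sqrt2)\,aG\sqrt{\epsilon'Z_t}$ and $J_{t+1}\le(1-a)Z_t\le Z_{t+1}$, which completes the induction.

Thus $J_t\le\epsilon/10$ once $t\ge a^{-1}\log(10\Gamma^2)$, where $a^{-1}=20(1+\kappa)n\Gamma^2$. Markov's inequality finishes the proof. ∎

## C Proof of Theorem 2

We first construct the weights, then the algorithm.

**Patterns.** Let $\mathcal A$ be the smallest set of *symbols* that contains $\bot$, $\star$, and a new symbol $[p]$ for every *pattern* $p\in\mathcal A^r$. The symbols $\bot$ and $\star$ have depth $0$, and $[p]$ is one deeper than the deepest entry of $p$. Write $\circ=[(\bot,\dots,\bot)]$.

A pattern $u$ *extends* $p$ if it results from overwriting at least one entry of $p$ with $[p]$. In that case $[p]$ is the deepest symbol of $u$, so $p$ is unique. Put $\lambda(u)=[p]$ if $u$ extends $p$, and $\lambda(u)=[u]$ if $u$ extends nothing. Overwriting entries of $u$ with $\lambda(u)$ does not change $\lambda$.

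Define $O(u)$ recursively as the set of indices $j$ such that $u_j=\bot$ and $j\in O(p)$ for every entry $[p]$ of $u$. For a symbol $d\ne\bot$, let $E_dF(u)$ be the mean of $F$ after a uniformly random entry of $u$ is overwritten with $d$.

**Lemma 2.** *Fix $O\subseteq\{1,\dots,r\}$, and let the level of a pattern be its number of non-$\bot$ entries in $O$. Every function on patterns of level $0$ has a unique extension $F$ that is symmetric in the entries in $O$ and satisfies $E_dF(u)=F(u)$ for all $d\ne\bot$ and all $u$ of level less than $|O|$. If the given function vanishes on all patterns that lack a certain entry $d_0\ne\bot$, then so does $F$.*

*Proof.* Write $u+d$ for $u$ with one $\bot$ in $O$ replaced by $d$. If $u$ has level $k<|O|$, the equation for $(u,d)$ expresses $F(u+d)$ linearly through values at level $k$. These are taken at patterns whose non-$\bot$ symbols all occur in $u+d$. This gives uniqueness and the last claim.

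For existence, suppose that the equations hold below level $k$. Assign arbitrary symmetric values at level $k+1$, and put $\Delta_d=E_dF-F$. Overwrites at different entries commute, so $E_dE_{d'}-E_{d'}E_d=(E_{d'}-E_d)/r$. Hence
$$E_d\Delta_{d'}-E_{d'}\Delta_d=(1+1/r)(\Delta_{d'}-\Delta_d).$$
Evaluate this at a pattern $u$ of level $k-1$. All the $\Delta$'s vanish at that level, so we get $\Delta_{d'}(u+d)=\Delta_d(u+d')$. Thus the equations that involve a given value at level $k+1$ all have the same error. The value enters each with coefficient $(|O|-k)/r$, so one choice satisfies them all. ∎

**Lemma 3.** *There is a function $W$ on patterns with the following properties.*

*(a) $W(u)$ does not change when entries of $u$ are overwritten with $\lambda(u)$.*

*(b) $W=0$ on $\{\bot,\circ\}^r$. If $u$ has one entry $\star$, $b$ entries $\bot$ and all others $\circ$, then $W(u)=r/(1+b)$.*

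*(c) If $O(u)\cap O(v)\neq\emptyset$, then $E_{\lambda(v)}W(u)=W(u)$.*

*Proof.* Let $W_0(u)=rs/(1+b)$, where $u$ has $s$ entries $\star$ and $b$ entries $\bot$. If $b\ge1$ and $d\notin\{\bot,\star\}$, then
$$E_dW_0(u)=s+\frac{(r-b)s-s}{1+b}=W_0(u).$$

We add a correction $C_p$ for each pattern $p$, by induction on depth. Let $F_p=W_0+\sum C_{p'}$, where the sum is over the distinct entries $[p']$ of $p$. Apply Lemma 2, with $O=O(p)$, to the function that equals $F_p(p)-F_p(u)$ if $u$ extends $p$, and $0$ otherwise. Call the result $C_p$. It vanishes on patterns without the entry $[p]$, so $W=W_0+\sum_pC_p$ is a finite sum at each pattern.

For (a), it suffices to show that $W$ is constant on the set consisting of $p$ and its extensions. On this set $W=F_p+C_p$, which equals $F_p(p)$ at level $0$. Since $O(p)\subseteq O(p')$ for each entry $[p']$ of $p$, this function is symmetric in $O(p)$ and is fixed by $E_{[p]}$ below the top level. Induction on the level shows that it is constant.

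Part (b) holds because $C_{(\bot,\dots,\bot)}=0$.

For (c), let $\lambda(v)=[p]$, so that $O(v)\subseteq O(p)$. The only corrections involved are the $C_{p'}$ with $p'=p$ or with $[p']$ an entry of $u$. An index in $O(u)\cap O(v)$ lies in each such $O(p')$, and $u$ has a $\bot$ there. So $E_{[p]}$ fixes $W_0$ and each of these corrections at $u$. ∎

**The algorithm.** For a large constant $C$ depending on $r$, set
$$\alpha=\frac{c\epsilon}{C^2M^2},\qquad q=\frac1\tau\Big(\frac{c\sqrt\epsilon}{CM}\Big)^{1/r}.$$
We may assume that $q\tau\le1/2$ and $\alpha c\le1/4$.

All words start blank. A thread passes with probability $1-q$. Otherwise it stores a *record* $a$ into a uniformly random word. The record contains a uniform identifier in $[0,1]$, the thread's view $v_a$, and a sample $g_a$ taken at $y_a=\hat x(v_a)$. This is a finite structure of reals, so it can be encoded measurably in one word.

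A state or view *knows* $a$ if it contains $a$, or contains a record whose view knows $a$. Relative to $a$, a state or view $x$ has a pattern $\pi_a(x)$, whose $i$th entry is

- $\star$, if $x_i=a$;
- $\bot$, if $x_i$ equals the $i$th word of $v_a$;
- $\lambda(\pi_a(v_b))$, if $x_i$ is a record $b$ whose view knows $a$;
- $\circ$, otherwise.

If $x$ does not know $a$, then $\pi_a(x)\in\{\bot,\circ\}^r$ and $\lambda(\pi_a(x))=\circ$. So *every* record $b$ stored after $a$ appears as the symbol $\lambda(\pi_a(v_b))$.

Let $H\ge1$ be the maximum of $|W|$ over the finitely many patterns whose entries have depth at most $r$. The weight $w_a(x)$ is $W(\pi_a(x))$, clipped to $[-H,H]$.

To compute $\hat x(x)$, sort the records known to $x$ by nesting depth, breaking ties by identifier. Start from $y=0$ and apply $y\leftarrow\Pi_{\mathcal X}(y-\alpha w_a(x)g_a)$ for each record in turn, where $\Pi_{\mathcal X}$ is the projection onto the box.

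**Bursts.** A *burst* is a maximal run of stores in which consecutive stores are at most $\tau$ steps apart. The times of the stores are set by independent coins, and we condition on them until the last part of the proof. The views of the records in a burst contain only words that were present at its start or were stored during it.

**Lemma 4.** *Let $a$ be a record.*

*(i) Just after $a$ is stored, its weight is positive and is conditionally independent of $g_a$, given the past and $v_a$. It equals $1$ if $a$ begins a burst.*

*(ii) If the burst of $a$ has at most $r$ stores, the weight of $a$ in the state is a martingale over the rest of the burst.*

*(iii) The weight of $a$ at the end of its burst is also its weight in every later state and in the view of every later record.*

*Proof.* Part (i) follows from Lemma 3(b), since the first record of a burst sees the current state.

For (ii), no clipping occurs, because each later store raises the depth of the patterns by at most one. Consider a later store $b$ in the burst, made when the state is $x$. Fewer than $r$ stores of the burst precede it, so some word $j$ has not yet been written in the burst. This word has the same content in $x$ and in the views of all records of the burst up to $b$. By induction over these records, $j\in O(\pi_a(x))\cap O(\pi_a(v_b))$. The address of $b$ is uniform given $x$ and $v_b$, so Lemma 3(c) applies.

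For (iii), let $u$ be the pattern of the state at the end of the burst. By induction, the pattern of each later state or view is $u$ with some entries, possibly none, overwritten by $\lambda(u)$. Indeed, a record with such a view appears as $\lambda(u)$. Lemma 3(a) applies. ∎

*Proof of Theorem 2.* Consider a burst of $k$ stores, and let $y$ and $y'$ be the estimates at its start and end. By induction, the view of each record in the burst knows exactly the records known at the start, together with some records of the burst. The same holds for the state. So the decoder processes the old records first, and by Lemma 4(iii) it always reaches $y$ after them.

Let $w_a$ be the final weights of the records of the burst. Those no longer known have $w_a=0$. Let $S=\sum_a\|g_a\|$, so that $\mathbf E[S^2]\le k^2M^2$. Each $y_a$, and each of the decoder's points from $y$ to $y'$, lies within $\alpha HS$ of $y$. Expanding the square at each projected step therefore gives
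$$\|y'-x^*\|^2\le\|y-x^*\|^2-2\alpha\sum_aw_a\,g_a^T(y_a-x^*)+5\alpha^2H^2S^2 .\tag{8}$$

Let $J=\mathbf E\|y-x^*\|^2$ and $J'=\mathbf E\|y'-x^*\|^2$. If $k\le r$, Lemma 4(ii) lets us replace each $w_a$ by its initial value inside the expectation. By Lemma 4(i) and (1), every term of the sum in (8) then has non-negative mean, and the first has mean at least $cJ$. If $k>r$, the absolute value of the sum is at most $HS(\|y-x^*\|+\alpha HS)$. Since $c\sqrt J\le M$, in both cases
$$J'\le\rho^2J+2b\sqrt J+s,$$
where $\rho^2=1-2\alpha c$, $b=2\alpha HMk\,\mathbf 1_{k>r}$ and $s=7\alpha^2H^2M^2k^2$.

Now stop the execution at time $t$. It consists of some number $N$ of bursts, the last possibly cut short. Let $J_j,b_j,s_j$ be the quantities for the $j$th burst. Since $J_j\le(\rho\sqrt{J_{j-1}}+b_j/\rho)^2+s_j$, induction gives
$$\sqrt{J_N}\le\rho^N\Gamma\sqrt\epsilon+\sum_{j\le N}\rho^{N-j-1}b_j+\Big(\sum_{j\le N}\rho^{2(N-j)}s_j\Big)^{1/2}.\tag{9}$$

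It remains to average over the times of the stores. Extend the coins to negative times and read them backward from $t$. The burst sizes are then i.i.d. geometric, with $\mathbf P(k>m)\le(q\tau)^m$, and they dominate the actual sizes. Therefore
$$\mathbf E[k]\le2,\qquad\mathbf E[k^2]\le6,\qquad\mathbf E[k\mathbf 1_{k>r}]\le(r+2)(q\tau)^r .$$
As $\rho\ge1/2$ and $1-\rho\ge\alpha c$, the last two terms of (9) have total mean at most $(4(r+2)+\sqrt{21})H\sqrt\epsilon/C$. This is at most $\sqrt\epsilon/40$ for large $C$.

The first term of (9) is at most $\sqrt\epsilon/40$ when $N\ge N_0:=\lceil\log(40\Gamma)/(\alpha c)\rceil$. By Markov's inequality,
$$\mathbf P\big(\|\hat x(x_t)-x^*\|>\sqrt\epsilon\ \text{ and }\ N\ge N_0\big)\le1/20 .$$
By Wald's identity, reading backward reaches the $N_0$th burst after at most $2N_0/q$ steps on average. So $\mathbf P(N<N_0)\le1/20$ whenever $t\ge40N_0/q$. The algorithm therefore settles by time
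$$\frac{40N_0}q\le C_r\,\tau\Big(\frac M{c\sqrt\epsilon}\Big)^{2+1/r}\log(40\Gamma),$$
and $M/(c\sqrt\epsilon)=\sqrt n\,\Gamma$. ∎
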